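# Tight Bounds for Multi-Dimensional Balanced Cuts of Regular Graphs via Noisy Sticky Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how far below half of its edges a regular graph can always be cut while balancing $k$ given vertex weights in $[-1,1]$. Let the graph have $n$ vertices and degree $d\ge d_0(\varepsilon)$, and let $kd\le(\frac12-\varepsilon)n$. In expected polynomial time, a noisy sticky gradient method followed by rounding balances every weight to within $O(\sqrt k)$ and cuts at most $\frac{dn}{4}-\Omega_\varepsilon(n\varphi)$ edges, where $\varphi=\max\{d^{1/3},\min\{\sqrt d,\frac n{kd}\}\}$. The order $n\varphi$ is optimal throughout this range, and the guarantee fails at $kd=n/2$. Already for $k=1$, this improves the bisection bounds of Räty, Sudakov and Tomon when $d\gg n^{3/4}$.

## 1. Introduction

Multi-dimensional balanced partitioning asks for a small cut of a graph that splits each of $k$ vertex weights evenly. Avdiukhin, Pupyrev and Yaroslavtsev [4] found that projected gradient descent on a quadratic relaxation solves this problem well in practice. Motivated by this, Avdiukhin, Jin and Yaroslavtsev [3] studied *sticky* descent, which never releases a constraint once it is active. They showed that it reaches a second-order stationary point with respect to active constraints (SOSPAC). This explains convergence but says nothing about the cut. In fact, every vertex of the feasible polytope is a SOSPAC. Later work [5] reaches a stronger kind of stationary point, in time exponential in the number of constraints. We ask what cut stickiness can guarantee, and how the guarantee depends on $k$.

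For bisections ($k=1$), the best possible guarantee is a classical extremal question. Call the *gain* of a cut the amount by which it is smaller than half of the edges. Alon [2] proved that $d$-regular graphs with $d=O(n^{1/9})$ have bisections of gain $\Omega(n\sqrt d)$. See [9, 10] for the constant in locally treelike and bounded-degree graphs. Räty, Sudakov and Tomon [15], working with the closely related positive discrepancy, obtained

$$\Omega(n\sqrt d)\ \text{ for } d\le n^{2/3},\qquad \Omega\Big(\frac{n^2}{d}\Big)\ \text{ for } n^{2/3}\le d\le n^{4/5},\qquad \Omega_\varepsilon\Big(\frac{nd^{1/4}}{\log n}\Big)\ \text{ for } n^{4/5}\le d\le(\tfrac12-\varepsilon)n.$$

These are the best bounds we know of. The second eigenvalue is known to be $\Omega_\varepsilon(d^{1/3})$ for $d\le(\frac12-\varepsilon)n$ [6, 11, 15], but one large eigenvalue need not give a good cut. For many side constraints, sticky Brownian rounding [1] gives bicriteria approximations for Max-Cut. We know of no earlier tight bound on the gain in terms of $k$.

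### 1.1. Our Contributions

We show that the weak stationarity notion of [3] suffices for an optimal guarantee, once a small quadratic regularizer is added and descent starts at the origin.

**Theorem 1 (Informal)** *Let $G$ be $d$-regular on $n$ vertices, with $d\ge d_0(\varepsilon)$, and let $k\ge1$ weights with values in $[-1,1]$ be given, where $kd\le(\frac12-\varepsilon)n$. Algorithm 1 finds a cut that balances every weight to within $O(\sqrt k)$ and has gain $\Omega_\varepsilon(n\varphi)$, where*

$$\varphi=\begin{cases}\sqrt d& \text{if } k\le n/d^{3/2},\\ n/(kd)&\text{if } n/d^{3/2}\le k\le n/d^{4/3},\\ d^{1/3}&\text{if } k\ge n/d^{4/3}.\end{cases}$$

*For every such $(n,d,k)$, some instance with the same parameters up to constant factors has no cut with imbalance $O(\sqrt k)$ and gain of larger order. At $kd=n/2$ the best gain can drop to $O(n/d)$.*

This is a worst-case guarantee over graphs and weights, not an approximation ratio for each instance. The method also gives positive discrepancy $\Omega_\varepsilon(nd^{1/3})$ for all graphs of average degree $d\ge1$ and density at most $\frac12-\varepsilon$ (Corollary 12).

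The proof has two parts. First, we bound the $(k+1)$-st eigenvalue of every large induced subgraph from below. Thus $k$ constraints cannot block all escape directions while few coordinates are stuck. Second, the regularizer converts each stuck coordinate into gain, which avoids the logarithmic loss of semidefinite rounding.

Several ingredients come from earlier work. Moving to the boundary and freezing a coordinate goes back to Beck and Fiala [7]. Following Hessian directions to build up objective value is the idea of Subag [16]. Third moments and Schur products were used for the second eigenvalue in [6, 11, 15]. What we add is identity (3), which reaches all $k$ up to the sharp threshold, the use of these bounds on every face the descent visits, and matching examples.

## 2. Preliminaries

Graphs are simple, and norms are Euclidean unless marked. Table 1 lists the notation.

| Notation | Value | Explanation |
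|---|---|---|
| $n,\ m,\ d$ | | Vertices, edges, upper bound on the degrees |
| $A,\ A_U$ | | Adjacency matrix, its principal submatrix on $U$ |
| $\lambda_i(\cdot)$ | | $i$-th largest eigenvalue |
| $W$ | in $[-1,1]^{k\times n}$ | Vertex weights, $k\ge1$ |
| $\varphi$ | $\max\{d^{1/3},\min\{\sqrt d,\frac n{kd}\}\}$ | Order of the gain per vertex |
| $\theta$ | $\varepsilon^2\varphi/64$ | Regularization |
| $\eta$ | $1/(2d)$ | Step size |

Table 1: Notation

A vector $s\in\{\pm1\}^n$ defines a cut with imbalance $\|Ws\|_\infty$ and

$$\operatorname{gain}(s)=\frac m2-\operatorname{cut}(s)=\frac14 s^\top As.$$

Regularity is not needed for the algorithm. We only assume that, for some $\varepsilon\in(0,\frac12)$,

$$m\ge kd^2+\varepsilon nd.\tag{1}$$

For a $d$-regular graph, (1) says exactly that $kd\le(\frac12-\varepsilon)n$. It always implies $kd\le n/2$. We use the relaxation

$$\text{minimize } f(x)=\tfrac12\big(\theta\|x\|^2-x^\top Ax\big)\quad\text{over }\ \mathcal M=\{x\in[-1,1]^n: Wx=0\}.$$

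Coordinate $i$ is *stuck* at $x$ if $|x_i|=1$, and *free* otherwise. The directions that preserve all active constraints form the subspace

$$T(x)=\{v: Wv=0,\ v_i=0\text{ for every stuck } i\}.$$

Write $P_x$ for the orthogonal projection onto $T(x)$. The following is the notion of [3], with the two tolerances kept separate.

**Definition 2** *A point $x\in\mathcal M$ is an $(\alpha,\beta)$-SOSPAC if $\|P_x\nabla f(x)\|<\alpha$ and $v^\top\nabla^2f(x)v>-\beta$ for all unit vectors $v\in T(x)$.*

Running times are in the real arithmetic model.

## 3. Algorithm

Algorithm 1 is a variant of the method of [3] for quadratic objectives. Its inner loop runs projected gradient descent from Gaussian noise. Because $f$ is quadratic, the iterate $v$ is the difference between a perturbed and an unperturbed trajectory in $x+T(x)$. Once $v$ has negative curvature, we follow it to the boundary.

Formally, let $v\neq0$ vanish on the stuck coordinates of $x$. Then $\texttt{Stick}(x,v,\gamma)$ is the endpoint $y$ of the segment $(x+\mathbb Rv)\cap[-1,1]^n$ with the larger value of $y^\top Ay-\gamma\|y\|^2$.

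**Algorithm 1: Noisy Sticky Gradient Descent for balanced cuts**

1. Set $x=0$.
2. While $x$ has at most $\varepsilon n/2$ stuck coordinates:
   - Sample $\xi\sim N(0,I)$ and set $v=P_x\xi$.
   - While $f(v)\ge0$, set $v=P_x(v-\eta\nabla f(v))$.
   - Set $x=\texttt{Stick}(x,v,\theta)$.
3. Return $\texttt{Round}(x)$.

Independent rounding could create imbalance of order $\sqrt n$. Algorithm 2 instead keeps sticking, and accepts a small loss in the objective, until fewer than $2k$ coordinates are free.

**Algorithm 2:** $\texttt{Round}(x)$

1. While the number $r$ of free coordinates is at least $2k$:
   - Choose $R\in\{n,n/2,n/4,\dots\}$ with $R/2<r\le R$.
   - Let $v$ maximize $v^\top Av$ over unit vectors of $T(x)$.
   - Set $x=\texttt{Stick}(x,v,-3\sqrt{kd/R})$.
2. Round the remaining free coordinates by repeated partial coloring [13], as in the proof of Lemma 8.

## 4. Main Result

We first record what one sticky step does, and then show that escape directions are always available. All proofs are in Appendix A.

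**Lemma 3** *Let $B$ be symmetric, $\gamma\in\mathbb R$ and $x\in[-1,1]^n$.*

*(a) Suppose $v\ne0$ vanishes on the stuck coordinates of $x$ and $v^\top Bv\ge\gamma\|v\|^2$. Both endpoints of $(x+\mathbb Rv)\cap[-1,1]^n$ keep these coordinates stuck and have at least one more. One endpoint $y$ satisfies*

$$y^\top By-\gamma\|y\|^2\ge x^\top Bx-\gamma\|x\|^2.$$

*(b) Suppose $\gamma\ge0$, $0<\delta<1$, and $\lambda_1(B_U)\ge\gamma$ whenever $|U|\ge(1-\delta)n$. Then some $y\in[-1,1]^n$ has $y^\top By\ge\gamma\delta n$.*

In the next two lemmas, $H$ is a graph with $\nu>k$ vertices, $\mu$ edges and degrees at most $d$, and $\lambda=\max\{\lambda_{k+1}(H),0\}$.

**Lemma 4** $\quad\mu-kd^2\le\nu\lambda^3+3kd\lambda^2+3kd^{3/2}\lambda.$

Equality holds for $k$ disjoint copies of $K_{d,d}$, which is the source of the threshold in (1).

**Lemma 5** *For every $t\in(0,d]$ we have $4t\mu\le\lambda(2\mu+t^2\nu)+4kd^3$.*

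**Lemma 6** *Under (1), every vertex set $U$ with $|U|\ge(1-\varepsilon/2)n$ satisfies $\lambda_{k+1}(A_U)\ge2\theta$.*

This gives a statement about the landscape that does not depend on the descent method.

**Theorem 7** *Assume (1). If $x\in\mathcal M$ has at most $\varepsilon n/2$ stuck coordinates, then $v^\top\nabla^2f(x)v\le-\theta$ for some unit $v\in T(x)$. Consequently, for any $\alpha$, every $(\alpha,\theta)$-SOSPAC $x$ satisfies*

$$x^\top Ax\ge\frac{\varepsilon^3}{128}\,n\varphi-2f(x).$$

Since $f(0)=0$, any method that reaches such a point from the origin without appreciably increasing $f$ has found a good fractional cut.

**Lemma 8** *Let $kd\le n/2$ and $x\in\mathcal M$. In expected polynomial time, Algorithm 2 returns $s\in\{\pm1\}^n$ with $\|Ws\|_\infty=O(\sqrt k)$ and $s^\top As\ge x^\top Ax-17\sqrt{kdn}$. If $W$ is the single all-ones row, then $|\sum_is_i|\le1$.*

**Theorem 9** *Assume (1). Algorithm 1 runs in expected polynomial time for fixed $\varepsilon$, and its descent phase uses $O_\varepsilon(\frac{nd}{\varphi}\log n)$ gradient evaluations in expectation. Its output satisfies*

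$$\|Ws\|_\infty=O(\sqrt k),\qquad \operatorname{gain}(s)\ge\frac{\varepsilon^3}{512}\,n\varphi-5\sqrt{kdn}.$$

*In particular, the gain is $\Omega_\varepsilon(n\varphi)$ for $d\ge d_0(\varepsilon)$. If $W$ is the single all-ones row, the output is a bisection.*

The imbalance is optimal in order. If $W$ is a $k\times k$ Hadamard matrix padded with zero columns, then every $s$ has $\|Ws\|_\infty\ge\sqrt k$.

To show that the gain is optimal, we modify the classical strongly regular graph of an elliptic quadric (see [8]) by passing to subgraphs and quotients.

**Lemma 10** *Let $q,h,r$ be powers of two with $2\le h\le q$ and $1\le r\le q$. There is an $(h-1)q^2$-regular graph on $hrq^2$ vertices with $\lambda_2\le2q$.*

**Theorem 11** *(a) Let $d\ge3$, $k\ge1$ and $n\ge2kd$. There are $n',d',k'$ within an absolute constant factor of $n,d,k$, with $k'd'\le n'/4$, a $d'$-regular graph on $n'$ vertices, and $W\in\{\pm1\}^{k'\times n'}$, such that every cut satisfies*

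$$\operatorname{gain}(s)\le4n'\varphi+\tfrac14\|Ws\|_\infty^2.$$

*If $k=1$, then $W$ is the single all-ones row.*

*(b) If $k$ is a power of two and $n=2kd$, there are a $d$-regular graph on $n$ vertices and $W\in\{\pm1\}^{k\times n}$ with $\operatorname{gain}(s)\le\frac18\|Ws\|_\infty^2$ for every $s$.*

We end with two consequences of Lemma 3(b) that need no degree bound. For a graph of density $p=m/\binom n2$, the positive discrepancy is

$$\operatorname{disc}^+(G)=\max_U\Big(e(U)-p\binom{|U|}2\Big).$$

**Corollary 12** *If $G$ has average degree $d\ge1$ and density at most $\frac12-\varepsilon$, then $\operatorname{disc}^+(G)\ge\varepsilon^{4/3}nd^{1/3}/81$.*

Call a graph *$\delta$-far* if it cannot be made a disjoint union of cliques by changing at most $\delta n^2$ pairs. We use the following theorem of Jin, Milojević, Tomon and Zhang [12]: for $\gamma\in(0,\frac14)$ and $\delta>0$, every sufficiently large $\delta$-far graph has smallest eigenvalue below $-n^\gamma$. Only the next statement depends on it.

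**Corollary 13** *For $\gamma\in(0,\frac14)$ and $\delta\in(0,1)$, every sufficiently large $\delta$-far graph has a cut with at least $\frac m2+\frac{\delta}{16}n^{1+\gamma}$ edges.*

For comparison, Zhang [17] obtained an excess of $n^{1.01}$, and order $n^{5/4}$ was conjectured in [15].

## Appendix A. Missing Proofs From Section 4

We use the Schur product theorem in the following form: if $M$ is positive semidefinite, so is its entrywise cube, and hence

$$\sum_{i,j}M_{ij}^3\ge0.\tag{2}$$

**Proof of Lemma 3** (a) The point $x$ is interior to the segment, and at each endpoint some coordinate in the support of $v$ reaches $\pm1$. The function $y^\top By-\gamma\|y\|^2$ is convex along the segment, so it is maximized at an endpoint.

(b) Start at $0$. While at most $\delta n$ coordinates are stuck, apply (a) with a top eigenvector of $B_U$, where $U$ is the free set. The final point has $y^\top By\ge\gamma\|y\|^2\ge\gamma\delta n$. ■

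**Proof of Lemma 4** In this proof $A$ is the adjacency matrix of $H$. Its eigenvalues $\lambda_i$ lie in $[-d,d]$. Let $u_i$ be corresponding orthonormal eigenvectors, and set

$$L=\sum_{i\le k}\max\{\lambda_i,0\}\,u_iu_i^\top,\qquad B=A-L.$$

Then $L\succeq0$, $B\preceq\lambda I$ and $LB=BL=0$. Also $\operatorname{tr}L\le kd$ and $\operatorname{tr}(AL)\le kd^2$.

Define $C_{ij}=L_{ij}^2+B_{ij}^2$. The $i$-th row of $C$ sums to $(L^2+B^2)_{ii}=(A^2)_{ii}\le d$. Since $C$ is symmetric with nonnegative entries, $C\preceq dI$. Therefore $\operatorname{tr}(LC)\le kd^2$. The row sum bound also gives $0\le L_{ii}\le\sqrt d$.

For $a\in\{0,1\}$, $l\in\mathbb R$ and $b=a-l$, we have

$$2b^3+l(l^2+b^2)+al-a=a(1-2l)^2\ge0.\tag{3}$$

Indeed, both sides of the equality are $0$ when $a=0$, and $1-4l+4l^2$ when $a=1$. Apply (3) with $(a,l,b)=(A_{ij},L_{ij},B_{ij})$ and sum over all $i,j$:

$$2\sum_{i,j}B_{ij}^3\ge2\mu-\operatorname{tr}(LC)-\operatorname{tr}(AL)\ge2\mu-2kd^2.$$

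On the other hand, apply (2) to $\lambda I-B$. As $B_{ii}=-L_{ii}$, this gives

$$\sum_{i,j}B_{ij}^3\le\sum_i\big((\lambda+L_{ii})^3-L_{ii}^3\big)=\nu\lambda^3+3\lambda^2\operatorname{tr}L+3\lambda\sum_iL_{ii}^2.$$

The claim follows from $\operatorname{tr}L\le kd$ and $\sum_iL_{ii}^2\le\sqrt d\operatorname{tr}L$. ■

**Proof of Lemma 5** Consider

$$g(z)=(\lambda-z)(z+t)^2=-z^3+(\lambda-2t)z^2+(2\lambda t-t^2)z+\lambda t^2.$$

The eigenvalues of $H$ satisfy $\sum\lambda_i=0$, $\sum\lambda_i^2=2\mu$ and $\sum\lambda_i^3\ge0$. Hence

$$\sum_ig(\lambda_i)\le2\mu(\lambda-2t)+\lambda t^2\nu.$$

For $i>k$ we have $g(\lambda_i)\ge0$. For $i\le k$ we have $g(\lambda_i)\ge-d(2d)^2$. So the sum is at least $-4kd^3$, and rearranging gives the claim. ■

**Proof of Lemma 6** Let $H=G[U]$, so $k<\nu\le n$. Deleting at most $\varepsilon n/2$ vertices removes at most $\varepsilon nd/2$ edges, and therefore $\mu\ge kd^2+\varepsilon nd/2$. Lemma 4 and $kd\le n/2$ give

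$$\tfrac12\varepsilon d\le\lambda^3+\tfrac32\lambda^2+\tfrac32\sqrt d\,\lambda.$$

Write $\lambda=ad^{1/3}$. If $a\le1$, the right side is at most $4ad$. So in every case

$$\lambda\ge\tfrac\varepsilon8d^{1/3}.\tag{4}$$

In particular $\lambda>0$, so $\lambda=\lambda_{k+1}(A_U)$. Now put $t=\max\{\sqrt d,\,4kd^2/(\varepsilon n)\}$.

*Case 1: $t\le d$.* We have $4kd^3\le t\varepsilon nd\le2t\mu$ and $2\mu\le nd\le nt^2$. Lemma 5 then gives $2t\mu\le2\lambda t^2n$, so

$$\lambda\ge\frac{\varepsilon d}{2t}=\min\Big\{\frac{\varepsilon\sqrt d}2,\ \frac{\varepsilon^2n}{8kd}\Big\}.$$

*Case 2: $t>d$.* Then $n/(kd)<4/\varepsilon$, and (4) gives $\lambda\ge\varepsilon/8>\varepsilon^2n/(32kd)$.

In both cases $\lambda\ge\frac{\varepsilon^2}{32}\min\{\sqrt d,\frac n{kd}\}$. Together with (4), this yields $\lambda\ge\varepsilon^2\varphi/32=2\theta$. ■

**Proof of Theorem 7** Let $U$ be the free set. The subspace $T(x)$ has codimension at most $k$ in $\mathbb R^U$, so it meets the span of the top $k+1$ eigenvectors of $A_U$ in some unit vector $v$. By Lemma 6,

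$$v^\top\nabla^2f(x)v=\theta-v^\top Av\le-\theta.$$

Hence an $(\alpha,\theta)$-SOSPAC has more than $\varepsilon n/2$ stuck coordinates, and

$$x^\top Ax=\theta\|x\|^2-2f(x)\ge\frac{\theta\varepsilon n}2-2f(x)=\frac{\varepsilon^3n\varphi}{128}-2f(x).\qquad■$$

**Proof of Lemma 8** *Step 1.* Let the free set $U$ have size $r\ge2k$. Let $P'$ project onto the orthogonal complement of $T(x)$ in $\mathbb R^U$, so $P'$ has rank at most $k$. Since $\operatorname{tr}A_U=0$, the trace of $A$ compressed to $T(x)$ is

$$-\operatorname{tr}(A_UP')\ge-\|A_U\|_F\|P'\|_F\ge-\sqrt{kdr}.$$

As $\dim T(x)\ge r/2$, the chosen unit vector satisfies $v^\top Av\ge-2\sqrt{kd/r}\ge-3\sqrt{kd/R}$.

By Lemma 3(a), the quantity $x^\top Ax+3\sqrt{kd/R}\,\|x\|^2$ does not decrease during the steps with a given $R$. At most $R$ coordinates move during these steps, so $\|x\|^2$ grows by at most $R$. Thus $x^\top Ax$ falls by at most $3\sqrt{kdR}$. Summing over $R=n2^{-j}$ bounds the total loss by $11\sqrt{kdn}$. After at most $n$ steps we reach $y\in\mathcal M$ with fewer than $2k$ free coordinates.

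*Step 2.* We use the partial coloring theorem of Lovett and Meka [13]:

> Let $w_1,\dots,w_k\in\mathbb R^r$, $z\in[-1,1]^r$, $0<\tau<0.1$, and $c\ge0$ with $ke^{-c^2/16}\le r/16$. In time $\operatorname{poly}(k,r,1/\tau)$ and with probability at least $0.1$, one can find $z'\in[-1,1]^r$ such that $|\langle w_j,z'-z\rangle|\le c\|w_j\|$ for all $j$, and $|z_i'|\ge1-\tau$ for at least $r/2$ indices $i$.

Success can be checked, so we repeat each call until it succeeds. Take $\tau=1/(20k)$. Apply the theorem repeatedly to the $r$ coordinates of absolute value below $1-\tau$, using the restricted rows of $W$ and $c=4\sqrt{\ln(16k/r)}$.

Round $j=0,1,\dots$ has $r\le2k\cdot2^{-j}$ and changes each weight by at most $4\sqrt{r\ln(16k/r)}$. This expression increases with $r$ on $(0,2k]$, so the total change is at most

$$4\sqrt{2k}\sum_{j\ge0}\sqrt{2^{-j}(j+3)\ln2}=O(\sqrt k).$$

Finally take signs, which changes each weight by at most $2k\tau<1$.

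The result $s$ differs from $y$ in fewer than $2k$ coordinates. Therefore

$$|s^\top As-y^\top Ay|=|(s-y)^\top A(s+y)|\le2d\|s-y\|_1\le8kd\le6\sqrt{kdn}.$$

The total loss is at most $17\sqrt{kdn}$.

If $W$ is the single all-ones row, then $y$ has at most one free coordinate. That coordinate is an integer because $\sum_iy_i=0$, so it equals $0$. Hence $|\sum_is_i|\le1$. ■

**Proof of Theorem 9** Consider one run of the inner loop. Let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $A-\theta I$ compressed to $T(x)$, and let $\xi_i$ be the coordinates of $P_x\xi$ in an orthonormal eigenbasis. Theorem 7 gives $\kappa_1\ge\theta$. Since $\theta\le d$, every negative $\kappa_i$ satisfies $\kappa_i\ge-2d$ and $1+\eta\kappa_i\in[0,1]$. After $t$ steps,

$$-2f(v)=\sum_i\kappa_i(1+\eta\kappa_i)^{2t}\xi_i^2\ge\theta(1+\eta\theta)^{2t}\xi_1^2-2d\|\xi\|^2.$$

So the loop ends within

$$1+\frac{\ln\big(2d\|\xi\|^2/(\theta\xi_1^2)\big)}{2\ln(1+\eta\theta)}$$

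steps. We have $\mathbb E\ln\|\xi\|^2\le\ln n$ and $\mathbb E\ln(1/\xi_1^2)=O(1)$, so the expected number of steps is $O_\varepsilon(\frac d\varphi\log n)$.

At exit, $v\in T(x)$ and $v^\top Av>\theta\|v\|^2$. By Lemma 3(a), the sticky step stays in $\mathcal M$, does not increase $f$, and adds a stuck coordinate. After at most $\varepsilon n/2+1$ such steps, $f(x)\le0$ and $\|x\|^2\ge\varepsilon n/2$. Thus $x^\top Ax\ge\varepsilon^3n\varphi/128$.

Apply Lemma 8 and divide by $4$ to get the stated bound. The claim for $d\ge d_0(\varepsilon)$ follows from $\sqrt{kdn}\le n$ and $\varphi\ge d^{1/3}$. ■

**Proof of Lemma 10** Let $Q$ be a quadratic form on $\mathbb F_q^2$ that vanishes only at $0$, such as the norm form of $\mathbb F_{q^2}$. Choose additive subgroups $\Lambda$ and $K$ of $\mathbb F_q$, with $|\Lambda|=h$ and $K$ of index $r$. Take the Cayley graph on $\mathbb F_q^2\times\Lambda\times(\mathbb F_q/K)$ with generators

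$$\big(tu,\ t,\ tQ(u)+K\big),\qquad t\in\Lambda\setminus\{0\},\ u\in\mathbb F_q^2.$$

These elements are distinct, nonzero and their own inverses. So the graph is simple and has the stated order and degree. It is an induced subgraph of the graph with $\Lambda=\mathbb F_q$, and by interlacing it suffices to treat that case.

Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. Each nontrivial character of the group has the form $(z,t,w)\mapsto\psi(a\cdot z+ct+ew)$ with $(a,c,e)\ne0$. Its eigenvalue is

$$\sum_{u\in\mathbb F_q^2}\sum_{t\ne0}\psi\big(t\,g(u)\big)=qZ-q^2,\qquad g(u)=a\cdot u+c+eQ(u),$$

where $Z$ is the number of zeros of $g$.

If $e=0$, then $g$ is a nonzero affine function, so $Z\le q$. If $e\ne0$, then on a line with direction $w$ the function $g$ is quadratic with leading coefficient $eQ(w)\ne0$. Each of the $q+1$ lines through a zero therefore contains at most one further zero, so $Z\le q+2$. In both cases the eigenvalue is at most $2q$. ■

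**Proof of Theorem 11** We first describe a common construction. Let $H$ be $D$-regular on $N$ vertices with $\lambda_2(H)\le\lambda$, where $\lambda\ge0$. Take $\ell$ disjoint copies of $H$, where $\ell$ is a power of two. Give every vertex of the $j$-th copy the $j$-th column of an $\ell\times\ell$ Hadamard matrix as its weights.

If $\sigma_j$ is the sum of $s$ over the $j$-th copy, then $\|\sigma\|^2=\|Ws\|^2/\ell\le\|Ws\|_\infty^2$. Splitting off the constant eigenvector in each copy gives

$$s^\top As\le\lambda\ell N+\frac DN\|Ws\|_\infty^2.\tag{5}$$

Part (b) is (5) with $H=K_{d,d}$, $\lambda=0$ and $\ell=k$. For part (a) there are two cases.

*Case 1: $n/(kd)\ge\sqrt d$.* Here $\varphi=\sqrt d$. By [14], repeated 2-lifts of $K_{d,d}$ give $d$-regular graphs on $d2^j$ vertices with $\lambda_2\le2\sqrt{d-1}$, for every $j\ge1$. Choose one with $n'\in[2n,4n)$ vertices, and apply (5) with $\ell=1$. Repeating the all-ones row $k$ times gives $k'=k$, and $k'd\le n'/4$.

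*Case 2: $n/(kd)<\sqrt d$.* Here $\varphi=\max\{d^{1/3},n/(kd)\}\le\sqrt d$. Choose powers of two

$$q\in[4\varphi,8\varphi),\qquad h\in\Big[\frac{2d}{\varphi^2},\frac{4d}{\varphi^2}\Big),\qquad r\in\Big[\frac{2n}{kd},\frac{4n}{kd}\Big),\qquad k'\in[k,2k).$$

Since $1\le d/\varphi^2\le\varphi$ and $2\le n/(kd)\le\varphi$, we have $2\le h\le q$ and $4\le r\le q$. Take $k'$ copies of the graph in Lemma 10. Then

$$d'=(h-1)q^2=\Theta(d),\qquad n'=k'hrq^2=\Theta(n),\qquad \frac{k'd'}{n'}\le\frac1r\le\frac14.$$

Now apply (5) with $\lambda=2q\le16\varphi$. ■

**Proof of Corollary 12** Let $B=A-p(J-I)$, where $J$ is the all-ones matrix and $p=d/(n-1)$. Then $B$ has zero diagonal and $\mathbf 1^\top B\mathbf 1=0$. Independent rounding shows that $z^\top Bz\le2\operatorname{disc}^+(G)$ for all $z\in[0,1]^n$. Averaging over $z=(\mathbf 1\pm y)/2$ gives

$$\operatorname{disc}^+(G)\ge\tfrac18\,y^\top By\qquad\text{for all }y\in[-1,1]^n.\tag{6}$$

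Put $\delta=\varepsilon/8$, and let $\operatorname{vol}(S)$ be the sum of the degrees in $S$.

*Case 1: some $S$ with $|S|\le\delta n$ has $\operatorname{vol}(S)\ge2\delta nd$.* For $z=(\mathbf 1+\mathbf 1_S)/2$,

$$4z^\top Bz=2\big(\operatorname{vol}(S)-d|S|\big)+\mathbf 1_S^\top B\mathbf 1_S\ge2\operatorname{vol}(S)-3d|S|\ge\delta nd.$$

So $\operatorname{disc}^+(G)\ge\varepsilon nd/64$, which suffices because $d\ge1$.

*Case 2: there is no such $S$.* Then every $U$ with $|U|\ge(1-\delta)n$ has $2e(U)\ge(1-4\delta)nd$. Let $\lambda=\lambda_1(B_U)$, which is nonnegative because $\operatorname{tr}B_U=0$. Applying (2) to $\lambda I-B_U$ gives

$$n\lambda^3\ge(1-4\delta)nd(1-p)^3-p^3(1-p)n(n-1)\ge nd\big((1-p)(1-2p)-4\delta\big)\ge\frac{\varepsilon nd}2.$$

By Lemma 3(b) and (6),

$$\operatorname{disc}^+(G)\ge\frac{\delta n}8\Big(\frac{\varepsilon d}2\Big)^{1/3}\ge\frac{\varepsilon^{4/3}nd^{1/3}}{81}.\qquad■$$

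**Proof of Corollary 13** If $|U|\ge(1-\delta/2)n$, then $G[U]$ is $\frac\delta2$-far. Otherwise we could edit $G[U]$ and delete the at most $\delta n^2/2$ edges meeting the complement of $U$, contradicting that $G$ is $\delta$-far. By the theorem of [12], $\lambda_1(-A_U)\ge|U|^\gamma\ge n^\gamma/2$ for large $n$.

Lemma 3(b), applied to $-A$, gives $y\in[-1,1]^n$ with $-y^\top Ay\ge\delta n^{1+\gamma}/4$. Independent signs with mean $y$ cut $\frac m2-\frac14y^\top Ay$ edges in expectation, which proves the claim. ■
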